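# Persistent Ties in Non-stationary Infinite-Horizon Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the sets of discount factors on which two initial decisions with different immediate costs can be optimal in a non-stationary Markov decision problem with bounded costs and uniformly bounded state and action sets. Every pair of relatively closed sets covering $(0,1)$ occurs, provided that the set belonging to the dearer decision stays away from zero. In particular, for any $\rho>0$ the two decisions can be tied at every discount factor in $[\rho,1)$, with an absolute bound on the number of states per period. At each tied discount factor in our examples, the initial decision of the Shadow Simplex method alternates forever, and no finite forecast determines an optimal one. When transitions are deterministic, such ties are confined to a set of Hausdorff dimension zero.

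## 1 Introduction

In this paper, we ask whether a generic interest rate removes ties between optimal decisions in infinite-horizon planning problems. Ties are the basic obstacle to computing an optimal policy, as opposed to an optimal value. The Shadow Simplex method of Ghate, Sharma and Smith [8] converges in value for a class of countably infinite linear programs that includes non-stationary deterministic and stochastic dynamic programs. Its authors single out the approximation of an optimal policy as the harder task, and they accomplish it when the optimum is unique.

Later Simplex methods [7, 9, 17] also converge in value, and the recent geometric method of Smith and Ryan [17] again obtains convergence of its iterates from uniqueness. The assumption is older than these methods. It underlies the planning horizon results of Bean and Smith [3] and the forward algorithm of Schochetman and Smith [15]. Ryan and Bean [13] showed that multiple optimal initial decisions do occur. Tie-breaking rules [14] and characterizations of finitely solvable problems [5, 11] were developed to cope with them.

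There is nevertheless a good reason to expect ties to be rare. The cost of a fixed policy is a power series in the discount factor, so two policies with different cost streams can tie only at isolated points. Bean and Smith [3] used analyticity in this way to obtain uniqueness at almost every interest rate when only countably many strategies can be optimal. The same reasoning covers stationary finite models [4]. A non-stationary model, however, has uncountably many policies even when its state and action sets are uniformly bounded. We know of no published result that decides whether the conclusion survives for the Markov decision problems of [8].

We show that it fails as badly as continuity allows. Theorem 2.4 characterizes the sets on which two initial actions with different immediate costs can be optimal. Their intersection can be any closed set bounded away from zero, including a whole interval $[\rho,1)$. The number of states is an absolute constant. The number of actions is polynomial in $1/\rho$, and Proposition 4.1 shows that polynomial growth is necessary. As a complement, Theorem 5.3 shows that the expected conclusion is correct for the deterministic dynamic programs of [8], with no countability hypothesis.

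The main step is to replicate one unit of present cost exactly by a difference of two optimal future costs, simultaneously for all discount factors in $[\rho,1)$. We do this by treating backward induction as a computer with finitely many registers. Several ingredients are borrowed. Balaji et al. [1] encoded straight-line programs in Markov decision problems. Repeated folding [18, 19], bit extraction [2] and the storage of a stack in one number [16] come from the theory of neural networks. The new difficulty is that backward induction only averages and minimizes, so it cannot amplify a signal, while the identity we need must hold exactly.

## 2 Problem Formulation, Preliminary Results and Examples

We use the model of [8, Section 5], with periods numbered $t=0,1,2,\ldots$. In period $t$ the system occupies a state $s$ from a finite set $S_t$. The decision maker chooses an action $a$ and incurs the expected immediate cost $c_t(s,a)$. The next state is drawn from a distribution $p_t(\cdot\mid s,a)$. Costs in period $t$ are discounted by $\alpha^t$, where $0<\alpha<1$. The data do not depend on $\alpha$.

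**Assumption 2.1. Bounded Data:** *There are finite constants $\Theta,\Lambda,\bar c$ such that every period has at most $\Theta$ states, every state has between $1$ and $\Lambda$ actions, and $0\le c_t(s,a)\le\bar c$.*

Duplicating an action creates a tie at every discount factor. The next assumption excludes this, along with every other tie between identical cost streams.

**Assumption 2.2. Distinct Initial Costs:** *There is one initial state $s_0$. It has two actions $a_0,a_1$, and $c_0(s_0,a_0)<c_0(s_0,a_1)$.*

Let $Q(a;\alpha)$ be the least expected discounted cost when the initial action is $a$. Let $Q^N(a;\alpha)$ be the same quantity for the *$N$-horizon truncation*, which consists of periods $0,\ldots,N-1$. These minima are attained by deterministic Markov policies [12]. Define

$$Z_i=\{\alpha\in(0,1): Q(a_i;\alpha)\le Q(a_{1-i};\alpha)\},\qquad i=0,1.$$

We call $Z_0\cap Z_1$ the *tie set*.

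Stage $N$ of the Shadow Simplex method ends at an extreme point that represents an optimal deterministic policy of the $N$-horizon truncation [8]. This is the only property of the method that we use. Since

$$0\le Q(a;\alpha)-Q^N(a;\alpha)\le \frac{\bar c\,\alpha^N}{1-\alpha},\tag{1}$$

its initial decision is eventually constant and optimal whenever $\alpha$ is outside the tie set.

Each $Q^N$ is a minimum of finitely many polynomials. By (1), $Q(a_i;\cdot)$ is therefore continuous on $[0,1)$, and its value at zero is $c_0(s_0,a_i)$. This gives three necessary conditions.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, the sets $Z_0,Z_1$ are closed in $(0,1)$, they cover $(0,1)$, and $Z_1\subseteq[\rho,1)$ for some $\rho>0$.*

Our main result is that these conditions are also sufficient.

**Theorem 2.4. Persistent Ties:** *There are absolute constants $\Theta^*$ and $C^*$ with the following property. Let $0<\rho\le1/2$, and let $Z_0,Z_1$ be relatively closed subsets of $(0,1)$ that cover it and satisfy $Z_1\subseteq[\rho,1)$. Then there is a Markov decision problem satisfying Assumptions 2.1 and 2.2, with at most $\Theta^*$ states per period and at most $\rho^{-C^*}$ actions per state, such that:*

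1. *Action $a_i$ is optimal if and only if $\alpha\in Z_i$.*
2. *For $\alpha\in Z_0\cap Z_1$ and $N\ge2$, the unique optimal initial action of the $N$-horizon truncation is $a_0$ if $N$ is even and $a_1$ if $N$ is odd.*
3. *For $\alpha\in Z_0\cap Z_1$ and $N\ge1$, either initial action can be made uniquely optimal by setting some costs in periods $N,N+1,\ldots$ to zero.*

The choice $Z_0=(0,1)$, $Z_1=[\rho,1)$ gives a tie throughout $[\rho,1)$. By part 2, the extreme points produced by the Shadow Simplex method then fail to converge at every one of these discount factors. By part 3, no procedure that reads finitely many periods of data can certify an optimal initial action there, or even the immediate cost of one.

### 2.1 Examples

The first example explains why a simple construction cannot prove the theorem. The second is used in Section 4.

**Countably many optimal policies:** Suppose that one countable family of policies contains, for each $\alpha$, a policy that is optimal from every state of period 1. For a fixed member of the family, the difference between the costs of starting with $a_1$ and with $a_0$ is a power series with nonzero constant term. It has countably many zeros, so the tie set is countable. A tie on an interval thus requires uncountably many different optimal continuations.

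**Deferral chains:** Fix $\rho\in(0,1)$. Chains 0 and 1 each have one regular state in every period $t\ge1$. There the decision maker may pay 1 and move to the next regular state. In chain 0 for odd $t$, and in chain 1 for even $t$, the decision maker may instead *defer*. This means paying nothing in period $t$, paying $1+1/\rho$ in an auxiliary state in period $t+1$, and reaching the regular state of period $t+2$.

Deferring in period $t$ saves $\alpha^t(1-\alpha/\rho)$. The optimal costs $R_0,R_1$ of the chains, discounted to period 0, therefore satisfy

$$R_0\le R_1\ \text{ for all }\alpha,\qquad R_0=R_1=\sum_{t\ge1}\alpha^t\ \text{ for }\alpha\ge\rho.\tag{2}$$

In a truncation, a deferral in the last period is never repaid. Hence for $\alpha\ge\rho$ and $N\ge2$, chain $N\bmod 2$ is cheaper than the other by exactly $\alpha^{N-1}$ in the $N$-horizon truncation.

## 3 Replicating a present cost by future costs

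We first describe a model of computation that backward induction can carry out. The lemmas of this section are proved in Appendix A.

**Definition 3.1.** *A* program *is a finite list of instructions acting on registers that hold functions of $\alpha$. Every instruction has a non-negative integer* date*, and dates do not increase along the list. Registers start with the value $0$, which has weight $0$. An instruction of date $t$ writes one of the following values into a register, where $f,g$ are current register contents and $\lambda,\mu$ are real constants:*

1. *$\alpha^t$, with weight $1$ (a* load*);*
2. *$\lambda f+\mu g$, with weight $|\lambda|w(f)+|\mu|w(g)$;*
3. *$\min(f,g)$, with weight $w(f)+w(g)$.*

*The* width *is the number of registers. The* speed *is the largest number of instructions sharing a date. The* span *is the smallest interval containing all dates. One or more final register contents are designated as outputs.*

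Programs can run side by side, in which case their widths and speeds add on the dates they share. The registers of a finished program can be cleared and reused. *Shifting* a program by $N$ means adding $N$ to all its dates. This multiplies every value by $\alpha^N$ and preserves weights.

Weight measures the amplification that a program uses. If the total weight is finite, the amplification can be divided out.

**Lemma 3.2.** *Consider countably many programs with spans in $[1,\infty)$ and outputs $g_1,g_2,\ldots$, where $\omega=\sum_i w(g_i)\in(0,\infty)$. Suppose that, for each $t$, the programs whose spans contain $t$ have total width at most $W$ and total speed at most $\nu$. Then there is a Markov decision problem on periods $1,2,\ldots$ with at most $2W+3$ states per period, at most $2^\nu$ actions per state, and two states $s^+,s^-$ in period 1 such that*

$$U(s^+)-U(s^-)=\frac1\omega\sum_i g_i(\alpha),\qquad 0<\alpha<1.$$

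*Here $U$ is the optimal cost discounted to period 0. Costs are non-negative, and every policy has expected undiscounted total cost at most 1. In particular, $|\sum_i g_i(\alpha)|\le\omega\alpha$.*

The next lemma supplies our only arithmetic subroutine. Throughout the paper, $O(\cdot)$ hides absolute constants unless stated otherwise.

**Lemma 3.3.** *Let $B\ge1$ be an integer and $K>0$. From register contents $x,u,s$, a sequence of $O(B)$ instructions, using no loads and $O(1)$ registers, produces a value $y$ with the following properties:*

1. *$|y|\le2^B|s|$ at every $\alpha$.*
2. *$y=\lfloor x/u\rfloor\,s$ wherever $u>0$, $|x|<2^Bu$ and $|s|\le Ku\operatorname{dist}(x/u,\mathbb Z)$.*
3. *$w(y)\le2^{B+1}w(s)+2^{4B}K\,(w(x)+w(u))$.*

For example, if registers hold $u$ and $Au$ for an integer $A$, then taking $x=(A+\frac12)u$ multiplies $s$ by $A$. Observe that $K$ may be small when $s$ is small. An integer whose computation has very large weight can therefore multiply a sufficiently small signal at little cost in weight.

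### 3.1 The construction

For the rest of this section, $\rho\le1/2$ is a power of $1/2$. Put $J=[\rho,1)$, $J^+=[\rho/2,2]$ and $b=200\log_2(2/\rho)$. For $k\ge5$, define

$$n_k=2^k,\qquad \delta_k=2^{-bn_k}=(\rho/2)^{200n_k},\qquad \varepsilon_k=\delta_k^{1/4}.$$

Thus $\delta_{k+1}=\delta_k^2$. A *level-$k$ cell* is an interval $[\kappa\delta_k,(\kappa+1)\delta_k]\subseteq J^+$ with $\kappa$ an integer. Its *index* is $\kappa$, and its *parity* is that of $\kappa$.

We remove the constant 1 by successive corrections that involve later and later periods. Starting from $H_4=1$, define on $J^+$

$$f_k(z)=z^{-n_k}H_{k-1}(z),\qquad H_k(z)=H_{k-1}(z)-z^{n_k}L_k(z).\tag{3}$$

Here $L_k$ is affine on each level-$k$ cell, and its value at each cell endpoint $x$ is

$$L_k(x)=\delta_k^2\left\lfloor \delta_k^{-2}f_k(x)+\theta_k\right\rfloor .\tag{4}$$

The offset $\theta_k\in[0,1)$ is chosen so that

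$$\operatorname{dist}\big(\delta_k^{-2}f_k(x)+\theta_k,\ \mathbb Z\big)\ge\delta_k/8\quad\text{for every level-}k\text{ endpoint }x.\tag{5}$$

Such an offset exists because there are at most $2/\delta_k$ endpoints, and each excludes offsets of total length $\delta_k/4$.

**Lemma 3.4.** *Put $\lambda_5=\delta_5^{-1}$ and $\lambda_k=\varepsilon_k$ for $k>5$. For $k\ge5$ we have $|H_k|\le\varepsilon_{k+1}$ on $J^+$. On each level-$k$ cell $I$ we have $|L_k|,|L_k'|\le\lambda_k$ and*

$$L_k(z)=\delta_k^2\big(A_k(I)+A_k'(I)z\big),$$

*where $A_k(I),A_k'(I)$ are integers of absolute value at most $\lambda_k\delta_k^{-2}\le\delta_k^{-3}$.*

The number of cells is exponential in $n_k$. Their coefficients can nevertheless be computed in $O(n_k)$ periods with a fixed number of registers.

**Lemma 3.5.** *For $k\ge5$ and $e\in\{0,1\}$ there is a program of width $O(1)$, speed $O(b)$ and span in $[0,8n_k]$, with outputs $u=\alpha^{6n_k}$, $y$, $y'$ of weight at most $\delta_k^{-O(1)}$, that has the following property. If $\alpha\in J$ is within distance $\delta_k/4$ of a level-$k$ cell $I$ of parity $e$, then $y=A_k(I)u$ and $y'=A_k'(I)u$.*

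Near a cell endpoint, the programs for both parities are correct. This lets us join their results without error. We say that a program *computes* a function if its output equals that function on $J$.

**Lemma 3.6.** *There is an absolute integer $C$ such that the following holds for $k\ge5$. Suppose $g$ is computed with width $W$, speed $\nu$, weight $\omega$ and span in $[0,T]$, and $|g|\le G$ on $J$, where $G>0$. Then $\alpha^{n_k}L_k\,g$ is computed with width $2W+O(1)$, speed $2\nu+O(b)$, span in $[n_k/2,\,T+9n_k]$, and weight at most*

$$C\lambda_k\,\omega+G\,\delta_k^{-C}.$$

Taking $g=1$ computes the terms of the identity $1=\sum_k\alpha^{n_k}L_k$, but with weight bounds that are far from summable. The remedy is to telescope a high power of $H_k$. This makes $G$ small while leaving the exponent $C$ unchanged.

**Lemma 3.7.** *Let $q=4C+3/2$. For each integer $m\ge1$ there is a constant $C_m\ge1$, independent of $\rho$ and $k$, such that for every $k\ge5$ the function $H_{k-1}^m-H_k^m$ is computed with width at most $C_m$, speed at most $C_mb$, span in $[n_k/2,\,C_mn_k]$, and weight at most*

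$$D_{m,\rho}\,\big(\varepsilon_k+\varepsilon_k^{\,m-q}\big),$$

*where $D_{m,\rho}$ does not depend on $k$.*

Now fix the absolute constant $r=4C+2>q$. For $m=r$ the weights in Lemma 3.7 are summable over $k$. Each date lies in at most $2+\log_2C_r$ of the spans. By Lemma 3.4,

$$\sum_{k\ge5}\big(H_{k-1}^r-H_k^r\big)=1\quad\text{on }J.$$

We have obtained the central result of this section.

**Theorem 3.8. Exact Replication:** *There is a family of programs satisfying the hypotheses of Lemma 3.2, with $W=O(1)$ and $\nu=O(\log(1/\rho))$, whose outputs sum to $1$ at every $\alpha\in[\rho,1)$.*

## 4 Application to non-stationary Markov decision problems

We now prove Theorem 2.4. Replace $\rho$ by a power of $1/2$ in $[\rho/4,\rho/2]$. This affects only the constant $C^*$, and it ensures that $Z_1$ is disjoint from $(0,\rho]$. Let $\Phi$ be the sum of the outputs in Theorem 3.8. Then $\Phi=1$ on $[\rho,1)$. By Lemma 3.2, $|\Phi(\alpha)|$ is at most a constant multiple of $\alpha$ on all of $(0,1)$.

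**Prescribing the sets.** For $i=0,1$, write $(0,1)\setminus Z_i$ as a finite or countable union of intervals $(l_j,r_j)\subseteq(0,1)$, $j\ge1$. Put

$$\psi_i(\alpha)=\sum_j2^{-j}\max\Big\{0,\ \min\big(\alpha^{2j+1}-l_j\alpha^{2j},\ r_j\alpha^{2j}-\alpha^{2j+1}\big)\Big\}.$$

This function is continuous and non-negative, and it vanishes in $(0,1)$ exactly on $Z_i$. Its $j$th term is the output of a program with $O(1)$ instructions, span $[2j,2j+1]$ and weight at most $4\cdot2^{-j}$.

Choose $M>0$ so that

$$1-\Phi+M\psi_1>0\quad\text{on }(0,\rho].\tag{6}$$

This is possible because $\Phi$ is bounded, $\Phi<1$ near zero, and $\psi_1$ has a positive minimum on every compact subinterval of $(0,\rho]$. Apply Lemma 3.2 to all the programs whose outputs make up $\Phi+M\psi_0-M\psi_1$. We obtain states $s^\pm$ and a total weight $\omega$.

**The decision problem.** Add the two deferral chains of Section 2.1 and an initial state with the following actions.

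- Action $a_0$ costs $0$. It leads to $s^+$ or to chain 0, each with probability $1/2$.
- Action $a_1$ costs $1/(2\omega)$. It leads to $s^-$ or to chain 1, each with probability $1/2$.

Assumptions 2.1 and 2.2 hold. There are $O(1)$ states per period and $2^{O(\log(1/\rho))}=\rho^{-O(1)}$ actions per state. Moreover,

$$Q(a_1;\alpha)-Q(a_0;\alpha)=\frac{1-\Phi+M(\psi_1-\psi_0)}{2\omega}+\frac{R_1-R_0}{2}.\tag{7}$$

If $\alpha\le\rho$, then $\alpha\in Z_0\setminus Z_1$, and (7) is positive by (2) and (6). If $\alpha\ge\rho$, then (7) equals $M(\psi_1-\psi_0)/(2\omega)$. At least one of $\psi_0,\psi_1$ vanishes at each point, so $a_i$ is optimal exactly when $\psi_i(\alpha)=0$. This proves part 1.

Next let $\alpha\in Z_0\cap Z_1$ and $N\ge2$, and put $i=N\bmod2$. The expected total cost incurred from $s^\pm$ is at most 1. Truncation therefore lowers each of $U(s^+)$ and $U(s^-)$ by an amount in $[0,\alpha^N]$. It also makes chain $i$ cheaper than the other chain by $\alpha^{N-1}$. Hence

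$$Q^N(a_i;\alpha)-Q^N(a_{1-i};\alpha)\le\tfrac12\big(\alpha^N-\alpha^{N-1}\big)<0,$$

which is part 2.

Finally, for either $i$, setting the costs of chain $i$ to zero from period $N$ onward strictly lowers $R_i$. It changes nothing else in (7). This proves part 3 and completes the proof of Theorem 2.4. $\square$

### 4.1 The number of actions

The dependence of the action sets on $\rho$ cannot be avoided. The following bound is proved in Appendix A by counting policies.

**Proposition 4.1.** *Under Assumptions 2.1 and 2.2, the set $Z_0\cap Z_1\cap(0,\Lambda^{-\Theta})$ has Lebesgue measure zero.*

A tie throughout $[\rho,1)$ thus requires $\Lambda\ge\rho^{-1/\Theta}$. With the number of states fixed, the bound in Theorem 2.4 is optimal up to its exponent.

## 5 Comparison with deterministic dynamic programs

Suppose now that Assumption 2.1 holds and that each action leads to a single next state, as in [8, Section 4]. The construction above distinguishes exponentially many intervals of discount factors within $N$ periods. A deterministic problem cannot do this. We show it with Gusfield's divide-and-conquer argument for parametric shortest paths [10], which Gajjar and Radhakrishnan [6] extended to polynomial arc lengths.

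**Lemma 5.1.** *For a given first state and action, consider the least cost of $N$ consecutive periods. The interval $(0,1)$ can be divided into at most $(2N\Theta^3)^{\lceil\log_2N\rceil}$ intervals, on each of which one path attains this least cost.*

We combine this count with a standard estimate from complex analysis.

**Lemma 5.2.** *Let $0<R<1$ and $0<\gamma\le\bar c$. There are constants $d\ge1$ and $D$ with the following property. If a polynomial $p$ has coefficients in $[-\bar c,\bar c]$ and $|p(0)|\ge\gamma$, then for every $\eta>0$ the set $\{\alpha\in[0,R]:|p(\alpha)|\le\eta\}$ is covered by $d$ intervals of length $D\eta^{1/d}$.*

**Theorem 5.3. Generic Uniqueness of Cost Streams:** *For a deterministic problem satisfying Assumption 2.1, there is a set of discount factors of Hausdorff dimension zero outside which any two optimal paths from the same state incur the same cost in every period. In particular, under Assumption 2.2 the tie set has Hausdorff dimension zero.*

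If the actions available in each state have pairwise different immediate costs, the optimal policy is therefore unique outside the exceptional set. Applying (1) from each state shows that every decision of the Shadow Simplex method is then eventually constant and optimal. No uniform lower bound on the cost differences is needed.

## 6 Conclusions

We characterized the sets of discount factors on which two initial actions with different immediate costs can be optimal in a non-stationary Markov decision problem with bounded data. The tie set can be any relatively closed subset of $(0,1)$ bounded away from zero, whereas deterministic transitions force it to have dimension zero. Perturbing the interest rate therefore separates different cost streams in deterministic problems, but it cannot justify the uniqueness assumption in stochastic ones.

We have not tried to minimize the constant $\Theta^*$, which is large. The examples use time-varying transition probabilities, and we impose no positive lower bound on them. Only the initial actions are required to have different immediate costs. The theorem makes no claim about models in which these features are restricted.

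## A Proofs of Technical Results

### A.1 Proof of Lemma 3.2

Only finitely many spans contain a given date, so we may number the programs in non-decreasing order of their smallest dates. Introduce the tails $G_i=\sum_{j\ge i}g_j$, with weights $\sum_{j\ge i}w(g_j)$. Regard $G_i=g_i+G_{i+1}$ as a linear instruction at the smallest date of program $i$.

Give every value $h$ two *nodes*, $h^+$ and $h^-$. A token moves among the nodes by the following rules.

- If $w(h)=0$, then $h=0$, and the token stops.
- If $h$ is a load of date $t$, the token stops. It pays 1 in period $t$ at $h^+$ and pays nothing at $h^-$.
- If $h=\lambda f+\mu g$, the token moves to a node of $f$ with probability $|\lambda|w(f)/w(h)$, and otherwise to a node of $g$. It keeps its sign if the corresponding coefficient is positive and reverses it otherwise.
- If $h=\min(f,g)$, the token moves to a node of $f$ with probability $w(f)/w(h)$, and otherwise to a node of $g$. From $h^-$ the two destinations are $(f^-,g^-)$. At $h^+$ the decision maker first chooses between the destination pairs $(f^+,g^-)$ and $(f^-,g^+)$.

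Let $U$ be the least expected discounted payment from a node. We claim that

$$h=w(h)\big(U(h^+)-U(h^-)\big).$$

Within each program this follows by induction along the list. Loads and linear instructions are immediate. For a minimum, the right side equals

$$\min\big\{w(f)(U(f^+)-U(f^-)),\ w(g)(U(g^+)-U(g^-))\big\}=\min(f,g).$$

From $G_i^\pm$ the token enters program $j\ge i$ at $g_j^\pm$ with probability $w(g_j)/w(G_i)$. So the claim also holds for the tails.

The date never decreases as the token moves. As states of period $t$, take an absorbing zero-cost state and the nodes of those values of date at least $t$ that are used at a date below $t$. Here $G_1$ counts as used at date 0. These values comprise at most $W$ register contents and one tail, which gives at most $2W+3$ states.

In period $t$ the token makes all its moves from nodes of date $t$. If its node has a later date, it waits. An action specifies one choice for each minimum instruction of date $t$, so there are at most $2^\nu$ actions. The expected immediate cost is the probability of a payment in that period. Making a minimizing choice at each node is optimal, so this problem has optimal costs $U$. Take $s^\pm=G_1^\pm$. The token pays at most once, which gives the remaining assertions. $\square$

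### A.2 Proof of Lemma 3.3

The value $|f|=-\min(f,-f)$ has weight $2w(f)$. Define

$$f\odot g=\tfrac12\big(|f+g|-|f-g|\big)=\operatorname{sgn}(f)\operatorname{sgn}(g)\min(|f|,|g|).$$

This takes $O(1)$ instructions and has weight $2(w(f)+w(g))$. Set $x_0=p_0=x$, and for $0\le i<B$ set

$$x_{i+1}=|x_i|-2^{B-1-i}u,\qquad p_{i+1}=p_i\odot x_{i+1}.\tag{8}$$

Along the way, accumulate

$$y=-\frac s2+\sum_{i=0}^B2^{B-1-i}\big((Kp_i)\odot s\big).$$

This uses $O(B)$ instructions and $O(1)$ registers. Part 1 follows from $|(Kp_i)\odot s|\le|s|$.

For part 2, put $\xi_i=x_i/u$ and $\mu=\operatorname{dist}(\xi_0,\mathbb Z)$. If $\mu=0$, then $s=y=0$, so assume $\mu>0$. By induction, $\xi_i\equiv\pm\xi_0$ modulo 1 and $\mu\le|\xi_i|<2^{B-i}$. Let $\pi_i$ be the product of the signs of $\xi_0,\ldots,\xi_i$. Unfolding (8) gives

$$\xi_0=\sum_{i<B}\pi_i2^{B-1-i}+\pi_B|\xi_B|.$$

The sum is an integer and $0<|\xi_B|<1$. Hence $\lfloor\xi_0\rfloor+\frac12=\sum_{i\le B}\pi_i2^{B-1-i}$. Also, $p_i$ has sign $\pi_i$ and $|Kp_i|\ge Ku\mu\ge|s|$. Thus $(Kp_i)\odot s=\pi_is$, which proves part 2.

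For part 3, put $\Omega=w(x)+2^Bw(u)$. Induction gives $w(x_i)\le2^i\Omega$ and $w(p_i)\le(2i+1)2^i\Omega$. Therefore

$$w(y)\le2^{B+1}w(s)+2^B(B+1)^2K\Omega.$$

The inequality $(B+1)^2\le4^B$ finishes the proof. $\square$

### A.3 Proof of Lemma 3.4

On a cell, define

$$\|g\|_{(1)}=\max(|g|+|g'|),\qquad \|g\|_{(2)}=\max(|g|+|g'|+|g''|/2).$$

Both norms are submultiplicative. Put $E_k=\delta_k^{-1/100}=(2/\rho)^{2n_k}$. Since $n_k\ge32$ and $2/\rho\ge4$,

$$\|z^{\pm n_k}\|_{(2)}\le(n_k+1)^2(2/\rho)^{n_k+2}\le E_k/10.$$

The grids are nested. So $H_{k-1}$ is continuous on $J^+$ and is a polynomial on each level-$k$ cell. We prove by induction that $\|H_{k-1}\|_{(2)}\le E_k^2$ on every such cell. This is clear for $k=5$.

Assume the bound for $k$. Then $\|f_k\|_{(2)}\le E_k^3/10$. The rounding in (4) changes endpoint values by less than $\delta_k^2$. The error bounds for linear interpolation show that $e_k=f_k-L_k$ satisfies

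$$|e_k|\le\delta_k^2(E_k^3/5+1),\qquad |e_k'|\le\delta_k(E_k^3/5+2),\qquad |e_k''|\le E_k^3/5.$$

Thus $\|e_k\|_{(1)}\le\delta_kE_k^3$ and $\|e_k\|_{(2)}\le E_k^3$. Since $H_k=z^{n_k}e_k$, we obtain

$$\|H_k\|_{(2)}\le E_k^4=E_{k+1}^2,\qquad \|H_k\|_{(1)}\le\delta_kE_k^4=\delta_{k+1}^{0.48}\le\varepsilon_{k+1}.$$

This completes the induction and proves the bound on $H_k$.

For $k>5$ it follows that

$$\|L_k\|_{(1)}\le\|f_k\|_{(1)}+\|e_k\|_{(1)}\le\delta_k^{0.47}+\delta_k^{0.97}\le\lambda_k/2.$$

For $k=5$ we have $\|L_5\|_{(1)}\le2E_5^3\le\lambda_5/2$.

Finally, let $I$ have index $\kappa$. Let $m_-,m_+$ be the integer values of $\delta_k^{-2}L_k$ at its left and right endpoints. Then

$$A_k(I)=m_--\kappa(m_+-m_-),\qquad A_k'(I)=\delta_k^{-1}(m_+-m_-).\tag{9}$$

Both are integers. Since $z\le2$ on $J^+$, their absolute values are at most $2\delta_k^{-2}\|L_k\|_{(1)}$. $\square$

### A.4 Proof of Lemma 3.5

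Statements about values below concern an $\alpha\in J$ within $\delta_k/4$ of a cell $I$ of parity $e$. The instructions and their weights do not depend on $\alpha$ or $I$. For $5\le j\le k$, let $I_j$ be the level-$j$ cell containing $I$. Write $\kappa_j$ for its index and $A_j,A_j'$ for its coefficients. The program computes these coefficients for $j=5,\ldots,k$ in turn and keeps the earlier ones in a single integer.

**Locating the cell.** Load $\alpha^{8n_k}$ and $u_0=\alpha^{8n_k-1}$. The number $(\alpha/\delta_k-e+\frac12)/2$ has integer part $(\kappa_k-e)/2$ and is at distance at least $1/8$ from $\mathbb Z$. Lemma 3.3 therefore produces $\kappa_ku_0$ with $O(bn_k)$ instructions and weight $\delta_k^{-O(1)}$. At speed $O(b)$ this is finished by date $7n_k$. Retain $u_0$ and $\kappa_ku_0$, and load $u=\alpha^{6n_k}$.

We say that an integer $X$ is *stored* if a register holds $Xu$. We have

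$$\kappa_j=\left\lfloor(\kappa_k+\tfrac12)\delta_k/\delta_j\right\rfloor,$$

and the argument is at distance at least $\delta_k/2$ from $\mathbb Z$. Also $u/u_0\le\delta_k^{-1}$. So whenever it is needed, $\kappa_j$ can be stored by one use of Lemma 3.3 with $B=bn_j+1$ and $K=2\delta_k^{-2}$. This takes $O(bn_j)$ instructions and gives weight $\delta_k^{-O(1)}$.

**The stack.** Put $X_4=0$ and

$$X_j=\delta_j^{-8}X_{j-1}+\delta_j^{-4}(A_j+\delta_j^{-3})+(A_j'+\delta_j^{-3}).$$

The two bracketed integers lie in $[0,\delta_j^{-4})$. By induction, $0\le X_j<\delta_j^{-16}$.

Applying $X\mapsto\lfloor\delta_j^4(X+\frac12)\rfloor$ twice takes $X_j$ to $X_{j-1}$, and the remainders give $A_j'$ and $A_j$. Each floor is one use of Lemma 3.3 with $s=u$, $B=16bn_j$ and $K=2\delta_j^{-4}$. We call this *popping level $j$*. It takes $O(bn_j)$ instructions. If $X_j$ is stored with weight $\omega$, the results have weight at most $\delta_j^{-O(1)}(\omega+1)$.

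**Endpoint values.** On $I_j$, the function $f_j$ equals the Laurent polynomial

$$F(z)=z^{-n_j}-\sum_{5\le i<j}\delta_i^2\big(A_iz^{n_i-n_j}+A_i'z^{n_i-n_j+1}\big).$$

Its exponents lie in $[-n_j,0]$. The absolute values of its coefficients sum to at most $1+2\sum_{5\le i<j}\delta_i^{-1}\le\delta_j^{-1}$.

Let $P$ be the Taylor polynomial of $F$ of degree four about $\alpha$. An endpoint $x$ of $I_j$ satisfies $|x-\alpha|\le2\delta_j$, so

$$|P(x)-F(x)|\le\delta_j^{-1}(n_j+4)^5(2/\rho)^{n_j+5}\frac{(2\delta_j)^5}{120}\le\delta_j^{3.99}<\frac{\delta_j^3}{16}.$$

By (4) and (5),

$$\delta_j^{-2}L_j(x)=\left\lfloor\delta_j^{-2}P(x)+\theta_j\right\rfloor,\tag{10}$$

and the argument of this floor is at distance at least $\delta_j/16$ from $\mathbb Z$.

For a monomial $z^m$, the Taylor polynomial evaluated at $x$ is $\sum_{l=0}^4\gamma_{m,l}\,x^l\alpha^{m-l}$, where

$$\gamma_{m,l}=\sum_{h=l}^4(-1)^{h-l}\binom mh\binom hl .$$

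For the exponents of $F$ we have $|\gamma_{m,l}|\le\delta_j^{-1}$. Consequently

$$P(x)=\sum_{l=0}^4x^lF_l(\alpha),\tag{11}$$

where $F_l$ is obtained from $F$ by replacing each $z^m$ by $\gamma_{m,l}z^{m-l}$. In particular, $|F_l(\alpha)|\le\delta_j^{-3}$.

**The schedule.** For $j=5,\ldots,k$, phase $j$ starts with $X_{j-1}$ stored and ends with $A_j,A_j',X_j$ stored. It occupies $3n_j$ dates from $t_j$ downward, where $t_5=6n_k$ and $t_{j+1}=t_j-3n_j$. All its dates $t$ lie in $[6n_k-6n_j,\,6n_k]$. Hence they are non-negative and satisfy $1\le\alpha^t/u\le\delta_j^{-1}$.

The phase begins by loading $v=\alpha^{t_j}$. It then accumulates the five values $vF_l(\alpha)$. The terms of level $i$ require the six loads

$$\alpha^{t_j-n_j+n_i+h},\qquad h=1,0,\ldots,-4.$$

These groups of loads become available in the order $i=j-1,j-2,\ldots,5$, which is also the order in which the stack is popped. After group $i$, at least $n_i/4$ dates pass before the next load. During those dates we pop level $i$ from a working copy of the stack, multiply the loaded values by $A_i$ and $A_i'$ as required, and update the five sums. Each multiplication uses Lemma 3.3 with $B=O(bn_i)$ and $K=2\delta_j^{-1}$. The total is $O(bn_i)$ instructions, so speed $O(b)$ suffices. The term $z^{-n_j}$ is handled last, by loads at dates $t_j-n_j,\ldots,t_j-n_j-4$.

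More than $n_j$ dates of the phase remain. In them we do the following.

1. Store $\kappa_j$.
2. Compute $vP(x)$ for $x=\kappa_j\delta_j$ and $x=(\kappa_j+1)\delta_j$, using Horner's rule in (11).
3. Store the two integers (10), using Lemma 3.3 with denominator $v$, with $s=u\le v$, and with $K=16/\delta_j$.
4. Store $A_j$ and $A_j'$ by (9), and then store $X_j$.

Steps 2–4 use Lemma 3.3 a bounded number of times, with $B=O(bn_j)$ and $K=\delta_j^{-O(1)}$. Speed $O(b)$ again suffices. Only $O(1)$ registers are in use at any time.

**Weights.** Let $\omega_j$ be the largest of the weights with which $A_j,A_j',X_j$ are stored, and put $\omega_4=0$. Since $\prod_{5\le i<j}\delta_i^{-1}\le\delta_j^{-1}$, all integers popped in phase $j$ have weight at most $\delta_j^{-O(1)}(\omega_{j-1}+1)$. Each term of the five sums comes from at most one further multiplication, and there are $O(j)$ terms. The sums therefore satisfy a bound of the same form. The four final steps give

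$$\omega_j\le\delta_j^{-O(1)}\big(\omega_{j-1}+\delta_k^{-O(1)}\big).$$

Because $\prod_{5\le j\le k}\delta_j^{-1}\le\delta_k^{-2}$, we conclude that $\omega_k\le\delta_k^{-O(1)}$. All the exponents are absolute. $\square$

### A.5 Proof of Lemma 3.6

Write $n,\delta,\lambda$ for $n_k,\delta_k,\lambda_k$. All values below are considered on $J$.

Two shifted copies of the given program produce $s=\alpha^ng$ and $s'=\alpha^{n+1}g$. Alongside them, run both programs of Lemma 3.5, shifted by $n$. Their output $u$ becomes $\alpha^{7n}\ge\delta$. Also load $\alpha^{n+1}$ and $v=\alpha^n\ge\delta$. All this is complete at date $n$. The remaining work takes $O(bn)$ instructions, which we place at dates in $[n/2,n]$.

Let $B$ be the least integer with $2^B\ge2\lambda\delta^{-2}$, so that $2^B\le4\lambda\delta^{-2}$. Put $K=2G/\delta$. For each parity $e$, apply Lemma 3.3 to the triples $(y+u/2,u,s)$ and $(y'+u/2,u,s')$, where $y,y'$ are the outputs for that parity. Add the two results and multiply by $\delta^2$. The resulting value $Y_e$ satisfies

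$$|Y_e|\le8\lambda G,\qquad w(Y_e)\le16\lambda\omega+G\delta^{-O(1)}.$$

If $\alpha$ is within $\delta/4$ of a cell $I$ of parity $e$, then $Y_e=\alpha^n\ell_I(\alpha)g$, where $\ell_I$ is the affine function that agrees with $L_k$ on $I$.

Let $\sigma(\alpha)=\pm\operatorname{dist}(\alpha/\delta,\mathbb Z)$, with the plus sign on even cells and the minus sign on odd cells. Run the first recursion in (8) with $bn$ in place of $B$, with $v$ in place of $u$, and with $x_0=(\alpha/\delta-\frac12)v$. Every multiple of $v$ subtracted is even except the last, which is 1. It follows that $|x_{bn}|/v$ is the distance from $\alpha/\delta-\frac12$ to the odd integers. Hence $|x_{bn}|-v/2=v\sigma$. This value has weight $\delta^{-O(1)}$.

We claim that

$$|Y_0-Y_1|/2\le32\lambda G|\sigma|.\tag{12}$$

If $|\sigma|\ge1/4$, this follows from the bound on $|Y_e|$. Otherwise $\alpha$ is within $\delta/4$ of the common endpoint of an even and an odd cell, both contained in $J^+$. Their affine functions agree at that endpoint and have slopes of absolute value at most $\lambda$. The left side of (12) is then at most $\lambda G\delta|\sigma|$, which proves the claim.

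With $K'=32\lambda G/\delta$, output

$$Y=\frac{Y_0+Y_1}2+(K'v\sigma)\odot\frac{Y_0-Y_1}2 .$$

By (12), $Y=Y_0$ on even cells and $Y=Y_1$ on odd cells, endpoints included. Thus $Y=\alpha^nL_kg$ on $J$. Its weight is at most

$$\tfrac32\big(w(Y_0)+w(Y_1)\big)+2K'w(v\sigma)\le48\lambda\omega+G\delta^{-O(1)}.\qquad\square$$

### A.6 Proof of Lemma 3.7

We use induction on $m$. In this proof, $\lesssim$ allows a factor that depends on $m$ and $\rho$ but not on $k$. By Lemma 3.4, $\lambda_k\lesssim\varepsilon_k$ and $|H_{k-1}|\lesssim\varepsilon_k$ for all $k\ge5$.

We first compute $H_{k-1}^i$ for $0\le i<m$. For $i=0$ this is a load at date 0. For $i\ge1$, use

$$H_{k-1}^i=1-\sum_{5\le j<k}\big(H_{j-1}^i-H_j^i\big).$$

Run the programs supplied by the inductive hypothesis and collect their outputs in one register. A date belongs to at most $2+\log_2C_i$ of their spans. So the width, and the speed divided by $b$, are bounded in terms of $i$ alone. The span lies in $[0,C_in_k]$. Since $i\ne q$ and $\varepsilon_{j+1}=\varepsilon_j^2$, the weight satisfies

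$$w(H_{k-1}^i)\lesssim1+\sum_{5\le j<k}\big(\varepsilon_j+\varepsilon_j^{\,i-q}\big)\lesssim1+\varepsilon_k^{\,i-q}.$$

By (3),

$$H_{k-1}^m-H_k^m=-\sum_{l=1}^m\binom ml(-1)^l\big(\alpha^{n_k}L_k\big)^lH_{k-1}^{m-l}.\tag{13}$$

Fix $l$. Put $g_0=H_{k-1}^{m-l}$ and $g_{h+1}=\alpha^{n_k}L_kg_h$ for $0\le h<l$. Then $|g_h|\lesssim\varepsilon_k^{\,m-l+h}$ on $J$. Lemma 3.6 computes these functions successively, with

$$w(g_{h+1})\lesssim\varepsilon_k\,w(g_h)+\varepsilon_k^{\,m-l+h-4C}.$$

After $l$ steps,

$$w(g_l)\lesssim\varepsilon_k^{\,l}\big(1+\varepsilon_k^{\,m-l-q}\big)+\varepsilon_k^{\,m-1-4C}\lesssim\varepsilon_k+\varepsilon_k^{\,m-q}.$$

Each term of (13) uses Lemma 3.6 at least once and at most $m$ times. Its dates are therefore at least $n_k/2$. Its width, its speed divided by $b$, and its largest date divided by $n_k$ are bounded in terms of $m$ alone. Run the $m$ programs side by side and form the sum (13) at date $n_k/2$. $\square$

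### A.7 Proof of Proposition 4.1

Fix $R<\Lambda^{-\Theta}$. For each tied $\alpha\le R$, choose a deterministic Markov policy $\pi_\alpha$ that is optimal from every state of period 1. Let $F_\alpha(z)$ be the difference between the costs of $a_1$ and $a_0$ at discount factor $z$, when both are followed by $\pi_\alpha$. This power series has coefficients in $[-\bar c,\bar c]$, and $F_\alpha(0)\ne0=F_\alpha(\alpha)$. Hence there are positive integers $m,j$ with

$$F_\alpha^{(m-1)}(\alpha)=0,\qquad |F_\alpha^{(m)}(\alpha)|\ge1/j.$$

It suffices to show that the set $E$ of such $\alpha$ is null for fixed $m,j$. Implied constants below may depend on $m,j,R,\bar c$.

Let $D>0$ bound the $(m+1)$st derivatives of all these series on $[0,R]$. Suppose that $\alpha,\alpha'\in E$, that $|\alpha-\alpha'|\le1/(jD)$, and that the two policies agree before period $N$. Then the first $N$ coefficients of $F_\alpha$ and $F_{\alpha'}$ coincide. Taylor's theorem gives

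$$\frac{|\alpha-\alpha'|}{2j}\le\big|F_\alpha^{(m-1)}(\alpha')\big|=\big|F_\alpha^{(m-1)}(\alpha')-F_{\alpha'}^{(m-1)}(\alpha')\big|=O(N^mR^N).$$

There are at most $\Lambda^{\Theta N}$ ways to choose the decisions before period $N$. So $E$ is covered by $O(\Lambda^{\Theta N})$ sets of diameter $O(N^mR^N)$. The sum of these diameters tends to zero. $\square$

### A.8 Proof of Lemma 5.1

Consider two states at most $l$ periods apart that are joined by a path. Let $K(l)$ be the largest number of intervals needed, over all such pairs, so that one path between them is cheapest throughout each interval. Clearly $K(1)=1$.

For $l\ge2$, split the paths at a middle period, which has at most $\Theta$ states. The partitions for the at most $2\Theta$ half-problems have a common refinement with at most $2\Theta K(\lceil l/2\rceil)$ intervals. On each of these, the least cost, discounted to the first period, is the minimum of at most $\Theta$ polynomials of degree below $l$. The crossings of distinct polynomials divide the interval into at most $l\Theta^2$ pieces. Therefore

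$$K(l)\le2l\Theta^3K(\lceil l/2\rceil).$$

Iterating gives the stated bound. To allow a free terminal state, direct all actions of the last period to one artificial state. To fix the first action, delete its alternatives. $\square$

### A.9 Proof of Lemma 5.2

Choose $R<R_1<R_2<1$ and put $M=\bar c/(1-R_2)$. Then $|p|\le M$ on $|z|\le R_2$. By Jensen's formula, $p$ has at most

$$d=\left\lceil\frac{\log(M/\gamma)}{\log(R_2/R_1)}\right\rceil$$

zeros $z_i$ in $|z|<R_1$, counted with multiplicity. Write

$$p(z)=g(z)\prod_i\frac{R_1(z-z_i)}{R_1^2-\bar z_iz}.$$

In that disc, $g$ is analytic and has no zeros, $|g|\le M$, and $|g(0)|\ge\gamma$. Harnack's inequality for $\log(M/|g|)$ gives $|g|\ge\gamma'$ on $[0,R]$, where $\gamma'>0$ does not depend on $p$.

At $\alpha\in[0,R]$, the $i$th factor of the product has modulus at least $|\alpha-z_i|/2$. So if $|p(\alpha)|\le\eta<\gamma'$, then $\alpha$ is within $2(\eta/\gamma')^{1/d}$ of some $z_i$. For $\eta\ge\gamma'$, the conclusion holds once $D$ is large enough. $\square$

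### A.10 Proof of Theorem 5.3

Suppose that two optimal paths from the same state first incur different costs in period $t$, where they use the state-action pairs $(s,a)$ and $(s',a')$. Their tails from period $t$ have equal discounted cost, and each tail is optimal given its first pair. Thus

$$Q_t(s,a;\alpha)=Q_t(s',a';\alpha),\qquad c_t(s,a)\ne c_t(s',a'),\tag{14}$$

where $Q_t$ is the least cost given the first pair, discounted to period $t$. There are countably many choices of $t$ and the two pairs. It therefore suffices to fix them, fix $R<1$, and show that the solutions $\alpha\le R$ of (14) form a set of dimension zero.

As in (1), at such an $\alpha$ the two $N$-period least costs differ by at most $\bar cR^N/(1-R)$. By Lemma 5.1, their difference is a polynomial on each of at most $2(2N\Theta^3)^{\lceil\log_2N\rceil}$ intervals. Each of these polynomials has coefficients in $[-\bar c,\bar c]$ and the same nonzero constant term.

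Lemma 5.2 now covers the solution set by $\exp(O(\log^2N))$ intervals of length $O(R^{N/d})$, with constants that depend on the fixed choices but not on $N$. For every $\tau>0$, the sum of the $\tau$th powers of these lengths tends to zero. The solution set therefore has Hausdorff dimension zero. $\square$
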